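\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Qop}{\mathcal{Q}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\tb}{\bar\vartheta}

\title{Partial Commutation and the Lov\'asz Number in the\\
Two-Factor Recht--R\'e Lower Bound}
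\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive semidefinite matrices with \(B_1+\dots+B_n\preceq I\) satisfy
\(\sum_{i\ne j}B_iB_j\succeq-\frac14(1-\frac1n)I\), by a theorem of Lai and
Lim. Zhao showed that this bound is attained, by matrices no two of which
commute. We determine how far it improves when some pairs do commute.
If only the pairs joined in a graph \(G\) may fail to commute, the best bound
valid in all dimensions is obtained by replacing \(n\) with \(\tb(G)\), the
Lov\'asz number of the complement of \(G\). Rank-one matrices attain it for
every graph. We describe all equality cases and find the least dimension in
which one occurs. In a fixed dimension \(d\ge3\), the number \(\tb(G)\) is
replaced by its maximum over induced subgraphs with at most \(d\) vertices,
provided that this maximum is at least \(3+4/(d-2)\).
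As a consequence, the optimal constant is given by a semidefinite program
when the dimension is free, and is NP-hard to compute when the dimension is
part of the input.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Two gradient steps on different summands of a quadratic objective act on the
error through a product of two matrices. For small stepsizes both factors are
positive semidefinite, and if they commute then so is their product. A
negative eigenvalue of the averaged two-step update must therefore come from
pairs that do not commute. In structured problems many pairs do commute, for
instance when two summands involve disjoint sets of variables. We ask how the
pattern of commuting pairs limits the negative eigenvalue.

Averages of such products were studied by Recht and R\'e \cite{recht2012} in
their comparison of sampling schemes. For \(B_i\succeq0\) with
\(\sum_iB_i\preceq I\), Lai and Lim \cite[Theorem~4]{lai2020} proved
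\[
 \sum_{i\ne j}B_iB_j\succeq-c(n)I,
 \qquad\text{where}\quad c(\theta):=\frac{\theta-1}{4\theta}.
\]
Zhao \cite{zhao2026} confirmed their conjecture that \(c(n)\) is optimal and
classified the extremizers. That paper also notes that its extremal matrices
are pairwise noncommuting, while the product sum of a commuting family is
positive semidefinite. Between these two cases, let a graph \(G\) record the
pairs that are allowed not to commute. Placing Zhao's matrices on a largest
clique, and applying the Lai--Lim bound to the sums over color classes, shows
that the optimal constant lies between \(c(\omega(G))\) and \(c(\chi(G))\).
Here \(\omega\) and \(\chi\) are the clique and chromatic numbers.

The exact constant is \(c(\tb(G))\), where \(\tb(G)\) is the Lov\'asz number
\cite{lovasz1979} of the complement of \(G\). The extremal matrices are
explicit. Take a positive semidefinite matrix \(Y\) with unit diagonal that
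vanishes on the nonedges of \(G\), let \(\theta\) be its largest eigenvalue,
and put
\[
 b_i=\Bigl(I-\frac{Y}{2\theta}\Bigr)^{1/2}e_i,\qquad B_i=b_ib_i^T.
\]
Nonadjacent vertices receive orthogonal vectors, and
\[
 \sum_{i\ne j}B_iB_j=\frac1{2\theta}\Bigl(I-\frac{Y}{2\theta}\Bigr)(I-Y)
\]
has the eigenvalue \(-c(\theta)\). The largest available \(\theta\) is
\(\tb(G)\). Zhao's construction, on which this one is modeled, is the case in
which every entry of \(Y\) is one.

The main work is to prove that commuting matrices can do no better than
orthogonal ones. The evident consequence of commutation is
\(B_iB_j\succeq0\), and semidefinite duality with this sign condition leads to
Szegedy's variant of the Lov\'asz number \cite{szegedy1994}, which can be
larger. We split each spectrum at \(1/2\). The upper parts of two commuting
matrices are then orthogonal, and the lower parts can be absorbed into a
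weighted version of the slack decomposition in \cite{zhao2026}.

The same identity gives all equality cases. The least dimension of an
extremizer is the least order of an induced subgraph with the same value of
\(\tb\). Together with a counting argument, the identity also determines the
optimum in a fixed dimension \(d\ge3\), provided that some induced subgraph on
at most \(d\) vertices has \(\tb\ge3+4/(d-2)\). For the complete graph, the
fixed-dimension question was raised in \cite{zhao2026}, and our hypothesis
holds when \(n,d\ge5\).

The Lov\'asz number is known to govern other operator problems. It is the
largest norm of a sum of projections with prescribed orthogonality relations
\cite{csw2014}. It also bounds sums of squared expectations of observables
with prescribed anticommutation relations \cite{hastings2022,degois2023}. That
bound is in general no longer attained when the remaining pairs are required
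to commute \cite{xu2024}. Partially commutative polynomial optimization is
treated in general in \cite{mishra2026}, and Liu \cite{liu2026} uses Gram
matrices supported on a path for a different matrix arithmetic--geometric
mean inequality. All results below concern products of two factors.

\section{The extremal problem on a graph}
\label{sec:problem}

We work with real matrices of finite size. Let \(G\) be a simple graph on
\(\{1,\dots,n\}\). The notation \(i\not\sim j\) means that \(i\) and \(j\) are
distinct and nonadjacent, and \(G[W]\) is the subgraph induced on \(W\).
Symmetric matrices \(B_1,\dots,B_n\in\R^{d\times d}\) are
\emph{\(G\)-feasible} if
\begin{equation}
 B_i\succeq0,\qquad S:=\sum_iB_i\preceq I,\qquad
 B_iB_j=B_jB_i\quad\text{whenever }i\not\sim j.
 \label{eq:feasible}
\end{equation}
Adjacent pairs may or may not commute. Put
\[
 \Qop(B):=\sum_{i\ne j}B_iB_j=S^2-\sum_iB_i^2,
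 \qquad
 \mu_d(G):=\min_B\lambda_{\min}(\Qop(B)),
\]
where the minimum runs over the compact set of \(G\)-feasible families in
dimension \(d\). Padding with zeros shows that \(\mu_d(G)\) is nonincreasing
in \(d\).

Let \(\Yset(G)\) be the set of positive semidefinite \(n\times n\) matrices
\(Y\) with \(Y_{ii}=1\) and with \(Y_{ij}=0\) for \(i\not\sim j\). Theorems~5
and~3 of Lov\'asz \cite{lovasz1979}, applied to the complement of \(G\), give
two expressions for the same number:
\begin{align}
 \tb(G)&=\max\{\lambda_{\max}(Y):Y\in\Yset(G)\}\label{eq:primal}\\
 &=\min\{\theta:\text{some }Z\succeq0\text{ has }Z_{ii}=\theta-1
   \text{ for all }i\text{ and }Z_{ij}=-1\text{ on all edges}\}.
 \label{eq:dual}
\end{align}
Both extrema are attained, and \(\omega(G)\le\tb(G)\le\chi(G)\). In
particular, \(\tb(G)\ge2\) if \(G\) has an edge. Passing to an induced
subgraph cannot increase \(\tb\). We write
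\[
 \tb_d(G):=\max_{1\le|W|\le d}\tb(G[W]).
\]

\begin{theorem}[Sharp endpoint for every graph]
\label{thm:main}
Every \(G\)-feasible family, in every dimension, satisfies
\begin{equation}
 \Qop(B)\succeq-\frac14\left(1-\frac1{\tb(G)}\right)I.
 \label{eq:main}
\end{equation}
The bound is attained in dimension \(n\) by rank-one matrices with
\(B_iB_j=0\) for all \(i\not\sim j\).
\end{theorem}

\begin{theorem}[Endpoint in fixed dimension]
\label{thm:fixed}
Let \(d\ge3\) and \(\theta=\max\{\tb_d(G),\,3+4/(d-2)\}\). Then
\[
 -c(\theta)\le\mu_d(G)\le-c(\tb_d(G)).
\]
In particular, \(\mu_d(G)=-c(\tb_d(G))\) whenever \(\tb_d(G)\ge3+4/(d-2)\).
\end{theorem}

Since \(\tb_d(G)\le d\), the last hypothesis holds as soon as
\(\tb_d(G)\ge13/3\). Sections~\ref{sec:bound} and~\ref{sec:construction}
prove Theorem~\ref{thm:main}. Section~\ref{sec:rigidity} treats its equality
cases, and Section~\ref{sec:fixed} proves Theorem~\ref{thm:fixed}.

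\section{A proof of the dimension-free bound}
\label{sec:bound}

Fix a \(G\)-feasible family. By the spectral theorem we may write
\[
 B_i=\sum_{\alpha:\,i(\alpha)=i}b_\alpha b_\alpha^T,
 \qquad \lambda_\alpha:=\norm{b_\alpha}^2\in(0,1],
\]
where each index \(\alpha\) belongs to one vertex \(i(\alpha)\), and the
vectors belonging to the same vertex are orthogonal. Call \(\alpha\)
\emph{large} if \(\lambda_\alpha>1/2\) and \emph{small} otherwise. Write
\(B_i=H_i+L_i\), where \(H_i\) collects the large terms and \(L_i\) the small
ones. Both are polynomials in \(B_i\), so they commute with every matrix that
commutes with \(B_i\). We repeatedly use the fact that commuting positive
semidefinite matrices have a positive semidefinite product.

The Gram matrix of all the \(b_\alpha\) has the same nonzero eigenvalues as
\(S\). Hence the matrix \(N\) with entries
\[
 N_{\alpha\gamma}:=\delta_{\alpha\gamma}-\ip{b_\alpha}{b_\gamma}
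\]
is positive semidefinite. Its principal submatrix on an index set \(J\) is
denoted by \(N_J\).

\begin{lemma}[Large eigenvalues]
\label{lem:large}
If \(i\not\sim j\), then \(H_iH_j=0\). If \(J\) is a set of large indices
whose vertices lie in \(W\), then
\[
 N_J\preceq\tb(G[W])\,\diag(1-\lambda_\alpha)_{\alpha\in J}.
\]
\end{lemma}
\begin{proof}
For \(i\not\sim j\), diagonalize \(B_i\) and \(B_j\) simultaneously. Since
\(B_i+B_j\preceq I\), two corresponding diagonal entries cannot both exceed
\(1/2\). This proves \(H_iH_j=0\).

It follows that an off-diagonal entry \(N_{\alpha\gamma}\) of \(N_J\) vanishes
unless \(i(\alpha)\) and \(i(\gamma)\) are adjacent. If \(Z\) is optimal in
\eqref{eq:dual} for \(G[W]\), we therefore have
\[
 \tb(G[W])\diag(1-\lambda_\alpha)_{\alpha\in J}-N_J
 =\bigl(Z_{i(\alpha)i(\gamma)}N_{\alpha\gamma}\bigr)_{\alpha,\gamma\in J}.
\]
The right-hand side is positive semidefinite by the Schur product theorem.
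\end{proof}

Given a parameter \(\theta>1\) and a unit vector \(x\), set
\begin{equation}
 \kappa=\frac1{\theta-1},\qquad
 \nu_\alpha=\theta(1-\lambda_\alpha),\qquad
 a_\alpha=\ip{b_\alpha}{x},\qquad
 \Delta(\nu,\phi)=\nu-(1-\phi)-\kappa(1-\phi)^2.
 \label{eq:notation}
\end{equation}
The next identity has one free weight for each index. The two theorems will
use different choices of these weights.

\begin{lemma}[A weighted slack identity]
\label{lem:slack}
For arbitrary real weights \(\phi_\alpha\), put
\[
 u_\alpha=\phi_\alpha a_\alpha,\qquad w=a-u,\qquad h=a+\kappa w,\qquad
 v=\sum_\alpha h_\alpha b_\alpha.
\]
Then
\begin{equation}
\begin{split}
 \theta\bigl(\ip{x}{\Qop(B)x}+c(\theta)\bigr)
 ={}&\sum_\alpha\Delta(\nu_\alpha,\phi_\alpha)a_\alpha^2-u^TNu\\
 &+(\theta-1)\norm{v-x/2}^2+(1+\kappa)w^TNw.
\end{split}
\label{eq:slack}
\end{equation}
\end{lemma}
\begin{proof}
We have \(\norm{Sx}^2=\norm a^2-a^TNa\) and
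\(\sum_i\norm{B_ix}^2=\sum_\alpha\lambda_\alpha a_\alpha^2\). Thus
\begin{equation}
 \theta\ip{x}{\Qop(B)x}=\sum_\alpha\nu_\alpha a_\alpha^2-\theta a^TNa.
 \label{eq:Qform}
\end{equation}
On expanding \(u=a-w\) and \(h=a+\kappa w\), the mixed terms cancel and give
\[
 \theta a^TNa=u^TNu+(\theta-1)h^TNh-(1+\kappa)w^TNw.
\]
Next, \(\ip vx=h^Ta\), so
\[
 h^TNh=\norm h^2-\norm v^2=h^T(h-a)+\frac14-\norm{v-x/2}^2.
\]
Finally,
\[
 (\theta-1)h^T(h-a)=h^Tw
 =\sum_\alpha\bigl((1-\phi_\alpha)+\kappa(1-\phi_\alpha)^2\bigr)a_\alpha^2.
\]
Insert these three formulas into \eqref{eq:Qform} and use
\(\theta c(\theta)=(\theta-1)/4\).
\end{proof}

We need an upper bound on \(u^TNu\). Lemma~\ref{lem:large} does not cover the
small indices, whose vectors need not be orthogonal across nonedges. The
following estimate bounds the resulting error.

\begin{lemma}[The cost of small eigenvalues]
\label{lem:small}
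Suppose that \(G\) has an edge, and let \(\theta=\tb(G)\) and \(0\le t\le1\).
Take \(\phi_\alpha=1\) for large \(\alpha\) and \(\phi_\alpha=t\) for small
\(\alpha\). Then
\[
 u^TNu\le\sum_\alpha\nu_\alpha u_\alpha^2
 +2t(\theta-2)\sum_{\alpha\ \mathrm{small}}(1-\lambda_\alpha)a_\alpha^2.
\]
\end{lemma}
\begin{proof}
Let \(Z\) be optimal in \eqref{eq:dual}, and put \(F_i=H_i+tL_i\), so that
\(F_ix=\sum_{i(\alpha)=i}u_\alpha b_\alpha\). The Schur product theorem gives
\begin{equation}
 u^TNu\le\sum_{\alpha,\gamma}
   (1+Z_{i(\alpha)i(\gamma)})N_{\alpha\gamma}u_\alpha u_\gamma
 =\sum_\alpha\nu_\alpha u_\alpha^2
  -\sum_{i\not\sim j}(1+Z_{ij})\ip{x}{F_iF_jx}.
 \label{eq:schur}
\end{equation}
Here and below, sums over \(i\not\sim j\) run over ordered pairs. For such a
pair, \(F_iF_j\succeq0\). Moreover \(Z\succeq0\) implies
\(|Z_{ij}|\le\theta-1\), so \(-(1+Z_{ij})\le\theta-2\).

Let \(T_i=\sum_{j:\,j\not\sim i}B_j\). Using \(H_iH_j=0\), the symmetry
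between \(i\) and \(j\), and \(t^2\le2t\), we obtain
\[
 \sum_{i\not\sim j}F_iF_j
 =\sum_{i\not\sim j}L_i(2tH_j+t^2L_j)
 \preceq2t\sum_iL_iT_i
 \preceq2t\sum_iL_i(I-B_i).
\]
The last step holds because \(I-B_i-T_i\) is positive semidefinite and
commutes with \(L_i\). The quadratic form of \(\sum_iL_i(I-B_i)\) at \(x\) is
\(\sum_{\alpha\ \mathrm{small}}(1-\lambda_\alpha)a_\alpha^2\). Since
\(\theta\ge2\), substitution in \eqref{eq:schur} finishes the proof.
\end{proof}

\begin{proof}[Proof of the bound in Theorem~\ref{thm:main}]
If \(G\) has no edges, then \(\tb(G)=1\) and every term of \(\Qop(B)\) is
positive semidefinite. Otherwise let \(\theta=\tb(G)\ge2\), and use the
weights of Lemma~\ref{lem:small} in \eqref{eq:slack}. The large indices cancel
because \(\Delta(\nu,1)=\nu\). Dropping the nonnegative term in \(w\) leaves
\begin{equation}
 \theta\bigl(\ip{x}{\Qop(B)x}+c(\theta)\bigr)
 \ge(\theta-1)\norm{v-x/2}^2
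   +\sum_{\alpha\ \mathrm{small}}D_t(\lambda_\alpha)a_\alpha^2,
 \label{eq:strict}
\end{equation}
where
\[
 D_t(\lambda)=(1-\lambda)\bigl[\theta(1-t^2)-2t(\theta-2)\bigr]
   -(1-t)-\frac{(1-t)^2}{\theta-1}.
\]
Choose \(t\) as follows.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 &\(\theta=2\)&\(2<\theta<3\)&\(\theta=3\)&\(\theta>3\)\\
\midrule
\(t\)&\(3/4\)&\(1/2\)&\(1/4\)&\(0\)\\[4pt]
\(D_t(1/2)\)&\(\dfrac18\)&\(\dfrac{(\theta-2)(3-\theta)}{8(\theta-1)}\)
 &\(\dfrac18\)&\(\dfrac{\theta(\theta-3)}{2(\theta-1)}\)\\
\bottomrule
\end{tabular}
\end{center}
In each case \(D_t(1/2)>0\). This forces the square bracket to be positive,
and hence \(D_t(\lambda)\ge D_t(1/2)>0\) for all \(\lambda\le1/2\). The
right-hand side of \eqref{eq:strict} is thus nonnegative for every unit vector
\(x\), which is \eqref{eq:main}.
\end{proof}

Because \(D_t\) is strictly positive on the small eigenvalues, the proof also
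identifies the extremal vectors.

\begin{corollary}[Extremal vectors]
\label{cor:vector}
Suppose that \(G\) has an edge, and put \(\theta=\tb(G)\) and
\(\beta=1-1/(2\theta)\). For a \(G\)-feasible family, a unit vector \(x\)
satisfies \(\Qop(B)x=-c(\theta)x\) if and only if
\begin{equation}
 Sx=\frac12x,\qquad B_i^2x=\beta B_ix\quad(1\le i\le n).
 \label{eq:vector}
\end{equation}
\end{corollary}
\begin{proof}
Condition \eqref{eq:vector} gives \(\Qop(B)x=(1/4-\beta/2)x=-c(\theta)x\).

Conversely, suppose that the left-hand side of \eqref{eq:strict} is zero. Then
\(v=x/2\), and \(a_\alpha=0\) for all small \(\alpha\). It follows that
\(w=0\) and \(u=h=a\), so \(Sx=v=x/2\). In particular,
\((Na)_\alpha=a_\alpha-\ip{b_\alpha}{Sx}=a_\alpha/2\).

Identity \eqref{eq:slack} now reads \(a^T(\diag(\nu_\alpha)-N)a=0\). The
vector \(a\) is supported on the large indices, where this matrix is positive
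semidefinite by Lemma~\ref{lem:large}. Hence
\(\nu_\alpha a_\alpha=(Na)_\alpha=a_\alpha/2\) for every large \(\alpha\).
Thus \(\lambda_\alpha=\beta\) whenever \(a_\alpha\ne0\), which gives
\(B_i^2x=\beta B_ix\).
\end{proof}

\section{An equality construction for every graph}
\label{sec:construction}

Let \(e_1,\dots,e_n\) denote the coordinate vectors. For \(Y\in\Yset(G)\),
define
\begin{equation}
 \theta=\lambda_{\max}(Y),\qquad
 C=\Bigl(I-\frac{Y}{2\theta}\Bigr)^{1/2},\qquad
 b_i=Ce_i,\qquad B_i^Y=b_ib_i^T.
 \label{eq:canonical}
\end{equation}

\begin{proposition}[Canonical families]
\label{prop:canonical}
The matrices \(B_i^Y\) have rank one, are \(G\)-feasible, and satisfy
\(B_i^YB_j^Y=0\) for \(i\not\sim j\). If \(Ye=\theta e\), then
\(\Qop(B^Y)e=-c(\theta)e\).
\end{proposition}
\begin{proof}
Since \(0\preceq Y\preceq\theta I\), we have
\(\frac12I\preceq C^2\preceq I\). The matrix \(C^2\) is both the sum of the
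\(B_i^Y\) and the Gram matrix of the \(b_i\). Hence the sum constraint holds,
\(\ip{b_i}{b_j}=0\) for \(i\not\sim j\), and
\(\norm{b_i}^2=1-1/(2\theta)>0\). Consequently
\[
 \Qop(B^Y)=C^4-\Bigl(1-\frac1{2\theta}\Bigr)C^2
 =\frac1{2\theta}C^2(I-Y).
\]
On \(e\) this matrix acts as
\(\frac1{2\theta}\cdot\frac12\cdot(1-\theta)=-c(\theta)\).
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:canonical} to a maximizer in \eqref{eq:primal}.
\end{proof}

We may also apply the construction to \(G[W]\) and assign the zero matrix to
every vertex outside \(W\). This gives, for every \(d\ge1\),
\begin{equation}
 \mu_d(G)\le-c(\tb_d(G)).
 \label{eq:subgraph}
\end{equation}

\begin{example}[Regular graphs and disjoint supports]
\label{ex:regular}
Let \(G\) be \(k\)-regular with \(k\ge1\), and let \(-\tau\) be the least
eigenvalue of its adjacency matrix \(A_G\). Then \(Y=I+A_G/\tau\) lies in
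\(\Yset(G)\), with
\[
 \theta=1+\frac k\tau,\qquad C^2=\frac12I+\frac{kI-A_G}{2(k+\tau)}.
\]
Orient the edges, and let \(q_i\) be the signed incidence vector of vertex
\(i\), with one coordinate per edge. The vectors
\(e_i/\sqrt2\oplus q_i/\sqrt{2(k+\tau)}\) also have Gram matrix \(C^2\).
Their outer products therefore realize the eigenvalue \(-c(\theta)\), and
nonadjacent vertices now use disjoint sets of coordinates.

For the pentagon this gives \(\theta=\sqrt5\), which equals \(\tb(C_5)\)
\cite{lovasz1979}. The endpoint is \(-(5-\sqrt5)/20\approx-0.138\), strictly
between the coloring bound \(-1/6\) and the clique value \(-1/8\).
\end{example}

\section{Equality cases and the least dimension}
\label{sec:rigidity}

For \(Y\in\Yset(G[W])\), the matrices \(B_i^Y\) act on \(\R^W\). We set
\(B_i^Y=0\) for \(i\notin W\).

\begin{theorem}[Structure of extremizers]
\label{thm:rigidity}
Suppose that \(G\) has an edge, and let \(\theta=\tb(G)\). A \(G\)-feasible
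family in dimension \(d\) has \(\lambda_{\min}(\Qop(B))=-c(\theta)\) if and
only if there are a vertex set \(W\), a matrix \(Y\in\Yset(G[W])\), a unit
vector \(e\) with \(Ye=\theta e\), and a linear isometry \(U:\R^W\to\R^d\)
such that
\begin{equation}
 B_i=UB_i^YU^T+R_i,\qquad R_i\succeq0,\qquad R_iUe=0\qquad(1\le i\le n).
 \label{eq:structure}
\end{equation}
The least dimension in which the endpoint is attained is
\[
 \min\{|W|:\tb(G[W])=\tb(G)\}.
\]
\end{theorem}

Since \(\lambda_{\max}(Y)\le\tb(G[W])\le\theta\), the condition
\(Ye=\theta e\) forces \(\lambda_{\max}(Y)=\tb(G[W])=\theta\).

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}, necessity]
Let \(x\) be a unit eigenvector for \(-c(\theta)\), and put
\(W=\{i:B_ix\ne0\}\). For \(i\in W\), define
\[
 s_i=\ip{x}{B_ix}^{1/2}>0,\qquad v_i=B_ix/s_i.
\]
By Corollary~\ref{cor:vector},
\[
 B_iv_i=\beta v_i,\qquad\norm{v_i}^2=\beta,\qquad\ip{v_i}{x}=s_i.
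\]
Thus \(v_iv_i^T\) is one term of a spectral decomposition of \(B_i\). The
remainder \(R_i=B_i-v_iv_i^T\) is positive semidefinite and annihilates \(x\).
For \(i\notin W\), take \(R_i=B_i\). Since \(\beta>1/2\), each \(v_i\) lies in
the range of \(H_i\), and Lemma~\ref{lem:large} gives \(\ip{v_i}{v_j}=0\) for
\(i\not\sim j\).

Let \(X\) be the matrix with columns \(v_i\). From \(XX^T\preceq S\preceq I\)
we get \(X^TX\preceq I\), and therefore
\[
 Y:=2\theta(I-X^TX)\in\Yset(G[W]).
\]
The vector \(s=(s_i)_{i\in W}\) satisfies \(Xs=Sx=x/2\), \(X^Tx=s\), and
\(\norm s^2=1/2\). Hence \(e=\sqrt2\,s\) is a unit vector with
\(Ye=\theta e\). The invertible matrix \(C\) of \eqref{eq:canonical} satisfies
\(C^2=X^TX\), so \(U=XC^{-1}\) is an isometry. It maps \(b_i\) to \(v_i\), and
\(Ue=\sqrt2Xe=2Xs=x\). This proves \eqref{eq:structure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}, sufficiency and dimension]
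Assume \eqref{eq:structure}, and put \(x=Ue\). Then \(B_ix=UB_i^Ye\), so
\[
 \ip{x}{\Qop(B)x}=\sum_{i\ne j}\ip{B_i^Ye}{B_j^Ye}=-c(\theta).
\]
By Theorem~\ref{thm:main}, this is the smallest eigenvalue.

Every extremizer thus has \(d\ge|W|\) for some \(W\) with
\(\tb(G[W])=\theta\). Conversely, \eqref{eq:subgraph} shows that each such
\(W\) gives an extremizer in dimension \(|W|\).
\end{proof}

For example, the least dimension is \(\omega(G)\) when \(G\) is perfect, and
it is \(n\) when \(G\) is an odd cycle.

For the complete graph, \(\theta=n\) forces \(|W|=n\) and \(Y=nee^T\). The
canonical matrices then sum to the identity on \(e^\perp\), so every \(R_i\)
vanishes on the whole range of \(U\). This is the direct-sum structure found
in \cite[Theorem~5.1]{zhao2026}. For other graphs the canonical part need not
split off.

\begin{example}[A canonical part that is not a direct summand]
Let \(b_1,b_2\in\R^2\subset\R^4\) be the canonical vectors of a single edge
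with \(\theta=2\), and let \(x\in\R^2\) be their extremal vector. Put
\(y_\pm=(b_2\pm\frac{\sqrt3}2e_3)/\sqrt2\) and
\[
 B_1=b_1b_1^T,\quad B_2=y_+y_+^T,\quad
 B_3=\tfrac18(e_3+e_4)(e_3+e_4)^T,\quad B_4=y_-y_-^T.
\]
Then \(B_1B_3=B_2B_4=0\), \(B_2+B_4=b_2b_2^T+\frac34e_3e_3^T\), and
\(\norm{B_3}=1/4\). The family is therefore \(C_4\)-feasible, and \(x\)
satisfies \eqref{eq:vector} with \(\beta=3/4\). The vectors \(B_ix\) span
\(\R^3\), which is not invariant under \(B_3\).
\end{example}

\section{The endpoint in fixed dimension}
\label{sec:fixed}

Fix a \(G\)-feasible family in dimension \(d\ge3\). We use the notation of
Section~\ref{sec:bound} with
\[
 \theta=\max\Bigl\{\tb_d(G),\,3+\frac4{d-2}\Bigr\}.
\]
Lemma~\ref{lem:large} gives \(N_J\preceq\diag(\nu_\alpha)_{\alpha\in J}\) for
every set \(J\) of at most \(d\) large indices. Unbiased random
sparsification, a standard device, extends this to bigger sets.

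\begin{lemma}[Sampling]
\label{lem:sampling}
Let \(J\) be a set of large indices, and let \(p_\alpha\in(0,1]\) satisfy
\(\sum_{\alpha\in J}p_\alpha\le d\). Then
\(N_J\preceq\diag(\nu_\alpha/p_\alpha)_{\alpha\in J}\).
\end{lemma}
\begin{proof}
The polytope \(\{p\in[0,1]^J:\sum p_\alpha\le d\}\) has integral vertices.
Hence there is a random \(\xi\in\{0,1\}^J\) with mean \(p\) and at most \(d\)
nonzero entries. Given \(z\in\R^J\), put
\(\hat z_\alpha=\xi_\alpha z_\alpha/p_\alpha\). Then \(\E\hat z=z\), and
convexity gives
\[
 z^TN_Jz\le\E\,\hat z^TN_J\hat z
 \le\E\sum_\alpha\nu_\alpha\hat z_\alpha^2
 =\sum_\alpha\frac{\nu_\alpha}{p_\alpha}z_\alpha^2.\qedhere
\]
\end{proof}

We will sample from the set
\[
 \Act=\{\alpha:0<\nu_\alpha<1+\kappa\}.
\]
Its elements are large, since they satisfy
\(1-\lambda_\alpha<(1+\kappa)/\theta=\kappa<1/2\). The probabilities that
match the slack identity are
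\begin{equation}
 p(\nu)=\frac{4\nu(1+\kappa-\nu)}{1+4\kappa\nu}=1-g(\nu),
 \qquad g(\nu)=\frac{(1-2\nu)^2}{1+4\kappa\nu}.
 \label{eq:prob}
\end{equation}
For \(\alpha\in\Act\) we have \(p(\nu_\alpha)\in(0,1]\). To bound the sum of
these numbers, we use the linear relations among the vectors
\(b_\alpha\in\R^d\). The following Cauchy--Binet identity, familiar from
volume sampling, reduces the problem to relations with small support.

\begin{lemma}[Sparse decomposition of a projection]
\label{lem:circuits}
Let \(\Pi\) be the orthogonal projection onto an \(r\)-dimensional subspace
\(K\subseteq\R^{d+r}\), where \(r\ge1\). Then \(\Pi=\sum_Ry_Ry_R^T\) for
finitely many vectors \(y_R\in K\), each with at most \(d+1\) nonzero entries.
\end{lemma}
\begin{proof}
Let the columns of \(V\) be an orthonormal basis of \(K\). For each set \(R\)
of \(r-1\) row indices, define \(z_R\in\R^r\) by requiring that
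\(\ip{z_R}{z}\) be the determinant of those rows of \(V\) followed by the row
\(z^T\). The Cauchy--Binet formula, applied to \(V\) with the row \(z^T\)
appended, gives
\[
 1+\norm z^2=\det(V^TV+zz^T)=1+\sum_R\ip{z_R}{z}^2.
\]
Thus \(\sum_Rz_Rz_R^T=I\), and the vectors \(y_R=Vz_R\) satisfy
\(\sum_Ry_Ry_R^T=\Pi\). Each entry of \(y_R\) indexed by \(R\) is a
determinant with a repeated row, so it is zero.
\end{proof}

\begin{lemma}[The dimension count]
\label{lem:count}
We have \(\sum_{\alpha\in\Act}p(\nu_\alpha)\le d\).
\end{lemma}
\begin{proof}
This is clear if \(|\Act|\le d\). Let \(|\Act|=d+r\) with \(r\ge1\). We must
show that \(\sum_{\alpha\in\Act}g(\nu_\alpha)\ge r\).

Choose an \(r\)-dimensional space \(K\subseteq\R^\Act\) of vectors \(y\) with
\(\sum_\alpha y_\alpha b_\alpha=0\), and let \(\Pi\) be the orthogonal
projection onto it. The positive semidefinite matrix \(N_\Act\) fixes \(K\)
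pointwise, so \(\Pi\preceq N_\Act\). Hence the numbers
\(\rho_\alpha=\Pi_{\alpha\alpha}/\nu_\alpha\) satisfy
\begin{equation}
 0\le\rho_\alpha\le\frac1\theta,\qquad
 \sum_{\alpha\in\Act}\rho_\alpha\nu_\alpha=r.
 \label{eq:rho}
\end{equation}

Suppose that a nonzero \(y\in K\) has support \(J\) with \(|J|\le d+1\), and
regard it as a vector in \(\R^J\). Then \(N_Jy=y\).
Lemma~\ref{lem:sampling}, with all probabilities equal to \(d/(d+1)\), gives
\(N_J\preceq(1+1/d)\diag(\nu_\alpha)_{\alpha\in J}\). For
\(z_\alpha=y_\alpha/\nu_\alpha\), the Cauchy--Schwarz inequality yields
\[
 (z^Ty)^2=(z^TN_Jy)^2\le(z^TN_Jz)\norm y^2
 \le\Bigl(1+\frac1d\Bigr)(z^Ty)\norm y^2.
\]
That is, \(\sum_\alpha y_\alpha^2/\nu_\alpha\le(1+1/d)\norm y^2\). Summing
this over the vectors of Lemma~\ref{lem:circuits} shows that
\[
 \sigma:=\frac1r\sum_{\alpha\in\Act}\rho_\alpha\le1+\frac1d.
\]

The function \(g\) is convex on \([0,\infty)\), being the square of an affine
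function divided by a positive affine function. By \eqref{eq:rho} and
Jensen's inequality,
\[
 \sum_{\alpha\in\Act}g(\nu_\alpha)
 \ge\theta\sum_{\alpha\in\Act}\rho_\alpha g(\nu_\alpha)
 \ge\theta r\sigma\,g(1/\sigma)
 =r\,\frac{\theta(2-\sigma)^2}{\sigma+4\kappa}
 \ge r\,\frac{\theta(1-2/d)}{1+1/d+4\kappa}.
\]
The last fraction is at least one exactly when
\(d(\theta-1-4\kappa)\ge2\theta+1\). Our choice of \(\theta\) gives
\((d-2)(\theta-3)\ge4\), or equivalently \(d(\theta-3)\ge2(\theta-1)\).
Therefore
\[
 d(\theta-1-4\kappa)=\frac{d(\theta-3)(\theta+1)}{\theta-1}\ge2\theta+2,
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The upper bound is \eqref{eq:subgraph}. For the lower bound, apply
Lemma~\ref{lem:slack} with
\[
 \phi_\alpha=
 \begin{cases}
  1,&\nu_\alpha=0,\\[2pt]
  \dfrac{2(1+\kappa-\nu_\alpha)}{1+2\kappa},&\alpha\in\Act,\\[8pt]
  0,&\nu_\alpha\ge1+\kappa.
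 \end{cases}
\]
In the first case the row of \(N\) indexed by \(\alpha\) vanishes, because
\(N\succeq0\) and \(N_{\alpha\alpha}=0\). In the third case \(u_\alpha=0\). In
both, \(\Delta(\nu_\alpha,\phi_\alpha)\ge0\). Only \(\Act\) contributes to
\(u^TNu\), so Lemmas~\ref{lem:sampling} and~\ref{lem:count} give
\[
 u^TNu\le\sum_{\alpha\in\Act}
   \frac{\nu_\alpha\phi_\alpha^2}{p(\nu_\alpha)}\,a_\alpha^2.
\]

Fix \(\alpha\in\Act\), omit the subscript, and put \(\eta=1+\kappa-\nu\). Then
\((1+2\kappa)\phi=2\eta\) and \(1+4\kappa\nu=(1+2\kappa)^2-4\kappa\eta\).
Hence
\[
 \frac{\nu\phi^2}{p(\nu)}=\frac{(1+4\kappa\nu)\phi^2}{4\eta}
 =\eta-\kappa\phi^2
 =-\eta+(1+2\kappa)\phi-\kappa\phi^2=\Delta(\nu,\phi).
\]
The right-hand side of \eqref{eq:slack} is therefore nonnegative for every
unit vector \(x\), and \(\Qop(B)\succeq-c(\theta)I\).
\end{proof}

\section{Consequences of the endpoint formulas}
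\label{sec:consequences}

Without any commutation, the endpoint tends to \(-1/4\) as \(n\) grows. The
first two corollaries show that strong local commutation hypotheses leave this
limit unchanged.

\begin{corollary}[A commuting pair in every triple]
\label{cor:triple}
Consider \(n\) positive semidefinite \(d\times d\) matrices with
\(\sum_iB_i\preceq I\), such that any three of them include a commuting pair.
The least possible value of \(\lambda_{\min}(\Qop(B))\) is
\[
 -\frac14+\Theta\bigl(\min\{n,d\}^{-1/3}\bigr),
\]
with absolute implied constants.
\end{corollary}
\begin{proof}
The value in question is the minimum of \(\mu_d(G)\) over triangle-free graphs
on \(n\) vertices. Put \(k=\min\{n,d\}\). The largest value of \(\tb\) among
triangle-free graphs on \(k\) vertices is \(\Theta(k^{1/3})\). The lower
estimate is due to Alon, and the upper estimate to Kashin and Konyagin; see
\cite{alon1994} for both. Adding isolated vertices shows that the largest
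value of \(\tb_d(G)\) is also \(\Theta(k^{1/3})\). Since
\(-c(\theta)=-\frac14+\frac1{4\theta}\) and \(3+4/(d-2)\le7\),
Theorem~\ref{thm:fixed} proves the claim for \(d\ge3\). For \(d\le2\), use
\(-c(7)\le\mu_3(G)\le\mu_d(G)\le0\).
\end{proof}

A family that splits into two commuting subfamilies satisfies
\(\Qop(B)\succeq-\frac18I\). Requiring such a splitting only for subfamilies
of bounded size gives no uniform improvement on \(-1/4\).

\begin{corollary}[Local splitting]
\label{cor:girth}
For every integer \(\ell\ge1\) and every \(\varepsilon>0\), there are rank-one
matrices \(B_i\succeq0\) with \(\sum_iB_i\preceq I\) and
\(\lambda_{\min}(\Qop(B))<-\frac14+\varepsilon\), any \(\ell\) of which split
into two commuting subfamilies.
\end{corollary}
\begin{proof}
For each prime \(p\equiv1\pmod4\), Lubotzky, Phillips and Sarnak
\cite{lps1988} construct \((p+1)\)-regular graphs of arbitrarily large girth
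whose least eigenvalue is at least \(-2\sqrt p\). If the girth exceeds
\(\ell\), any \(\ell\) vertices induce a forest and so split into two
independent sets. Example~\ref{ex:regular} gives the eigenvalue
\(-c(\theta)\) with \(\theta\ge1+(p+1)/(2\sqrt p)\). Now take \(p\) large.
\end{proof}

For \(d\ge n\), the endpoint \(\mu_d(G)\) is read off from the semidefinite
program \eqref{eq:dual}. Restricting the dimension makes the problem hard.

\begin{corollary}[Hardness with a dimension constraint]
\label{cor:hard}
Given \(G\) and \(6\le d\le n\), it is NP-hard to distinguish
\(\mu_d(G)=-c(d)\) from \(\mu_d(G)\ge-c(d)+\frac1{4d(d-1)}\).
\end{corollary}
\begin{proof}
If \(G\) has a clique of size \(d\), then \(\tb_d(G)=d\). Otherwise every
induced subgraph on at most \(d\) vertices is \((d-1)\)-colorable, so
\(\tb_d(G)\le d-1\). As \(d-1\ge3+4/(d-2)\), Theorem~\ref{thm:fixed} gives
\(\mu_d(G)=-c(d)\) in the first case and
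\(\mu_d(G)\ge-c(d-1)=-c(d)+\frac1{4d(d-1)}\) in the second. Deciding which
case holds is the NP-hard clique problem \cite{karp1972}.
\end{proof}

\section{Two gradient steps with partially commuting Hessians}
\label{sec:optimization}

Let \(f_i(x)=\frac12x^TM_ix\) with \(0\preceq M_i\preceq I\). A gradient step
of size one on \(f_i\) applies the matrix \(A_i=I-M_i\). Let
\(q=\norm{\frac1n\sum_iA_i}\) be the norm of the mean one-step update. When
two distinct summands are drawn uniformly, the mean two-step update is
\[
 T=\frac1{n(n-1)}\sum_{i\ne j}A_iA_j.
\]

\begin{proposition}[Largest reversal of the mean iterate]
\label{prop:optimization}
Suppose that \(G\) has an edge and that \(M_iM_j=M_jM_i\) for all
\(i\not\sim j\). With \(\theta=\tb(G)\),
\[
 \lambda_{\min}(T)\ge-\frac n{n-1}\,c(\theta)\,q^2.
\]
Equality holds for a family on \(\R^n\) in which every \(f_i\) is strongly
convex with parameter \(1/(2\theta)\).
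\end{proposition}
\begin{proof}
The case \(q=0\) is trivial. Otherwise apply Theorem~\ref{thm:main} to
\(B_i=A_i/(nq)\).

For equality, let \(Y\) be optimal in \eqref{eq:primal} and take
\(M_i=I-B_i^Y\), whose eigenvalues are \(1/(2\theta)\) and \(1\). The matrix
\(Y\) is singular. If it were not, then
\((Y-\varepsilon I)/(1-\varepsilon)\) would lie in \(\Yset(G)\) for small
\(\varepsilon>0\) and have an eigenvalue greater than \(\theta\). Thus
\(\norm{\sum_iB_i^Y}=1\) and \(q=1/n\).
Proposition~\ref{prop:canonical} gives \(T\) the eigenvalue
\(-c(\theta)/(n(n-1))\), which equals the bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Prescribed commutation relations improve the Lai--Lim constant from \(c(n)\)
to \(c(\tb(G))\), and the rank-one families \eqref{eq:canonical} rule out any
further improvement that holds in all dimensions. Every extremizer agrees with
such a family on its extremal vector, which determines the least dimension of
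attainment for every graph.

We have proved the fixed-dimension formula \(\mu_d(G)=-c(\tb_d(G))\) in two
cases: when \(\tb_d(G)=\tb(G)\), and when \(d\ge3\) and
\(\tb_d(G)\ge3+4/(d-2)\). We do not know whether it holds for all \(G\) and
\(d\). We also leave open whether Theorem~\ref{thm:main} remains true when
commutation on nonedges is weakened to \(B_iB_j+B_jB_i\succeq0\).

\section{Disclosure}

The proofs and the text were produced by an AI system. No argument relies on
machine computation, and the paper has not been independently refereed.

\end{document}
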